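# Deep Convolutional Neural Networks with Prescribed Filter Masks: Universality and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universality theorems of D.-X. Zhou for deep convolutional neural networks and their distributed version construct the filter masks as part of the approximation scheme. We let the masks be given in advance and find, for each of the two architectures, a necessary and sufficient condition for universality. Under this condition, one sequence of biases produces nested hypothesis spaces which approximate every continuous function. The two conditions differ, so distributing the biases can turn a non-universal network into a universal one. We then determine the masks which, repeated in all $J$ layers, approximate $\alpha$-Hölder functions of $d$ variables at the rate $J^{-3\alpha/d}$ for every $\alpha>0$. The mask $(1,1,-1)$ is one of them. No prescribed sequence of masks gives a better rate, and adapting the masks to the target function can gain at most a logarithmic factor.

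Keywords: deep learning, convolutional neural networks, deep distributed convolutional neural networks, universality, filter mask, rates of approximation

Mathematics Subject Classification 2020: 68T07, 41A25, 41A30

## 1 Introduction and Main Results

A neural network with one hidden layer computes functions $\sum_k c_k\sigma(a_k\cdot x-b_k)$ of $x\in\mathbb R^d$. If $\sigma$ is continuous and not a polynomial, these functions are dense in $C(\Omega)$ for every compact $\Omega\subset\mathbb R^d$ [6]. This property is called **universality**. We work throughout with the rectified linear unit (ReLU) $\sigma(u)=\max\{u,0\}$.

In a convolutional network, all the weights of a layer come from one short sequence. Fix $d,s\in\mathbb N$ and put $d_j=d+js$. A **filter mask** is a real sequence on $\mathbb Z$ which vanishes outside $\{0,\dots,s\}$. A sequence of masks $\mathbf w=(w^{(j)})_{j\ge1}$ gives Toeplitz matrices $T_j=(w^{(j)}_{i-k})\in\mathbb R^{d_j\times d_{j-1}}$. The following architecture is due to Zhou [19].

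**Definition 1.** *A **deep distributed convolutional neural network** (DDCNN) of depth $J$ is given by $\phi^{(1)}(x)=T_1x$ and*

$$\phi^{(j)}_i(x)=\sum_{k=1}^{d_{j-1}}w^{(j)}_{i-k}\,\sigma\big(\phi^{(j-1)}_k(x)-b^{(j-1)}_{k,i}\big),\qquad 1\le i\le d_j,\quad 2\le j\le J. \tag{1.1}$$

*Its hypothesis space is*

$$\mathcal H_J^{\mathbf w,\mathbf b}=\Big\{\sum_{k=1}^{d_J}c_k\,\sigma\big(\phi_k^{(J)}-b_k^{(J)}\big):c\in\mathbb R^{d_J}\Big\}. \tag{1.2}$$

*It is a **deep convolutional neural network** (DCNN) if the biases $b^{(j)}_{k,i}=b^{(j)}_k$ do not depend on $i$.*

The main theorem of [19] states that for $2\le s\le d$, a compact $\Omega$ and $f\in C(\Omega)$, one can choose $\mathbf w$ and $\mathbf b$ so that the DDCNN satisfies

$$\lim_{J\to\infty}\ \inf_{F\in\mathcal H_J^{\mathbf w,\mathbf b}}\|f-F\|_{C(\Omega)}=0. \tag{1.3}$$

Zhou later proved the same for the DCNN [20]. For Hölder smoothness $\alpha<(d+3)/2$, Yang and Zhou [16] obtained the rate $J^{-\alpha/d}$, and a multichannel version is given in [15]. With downsampling layers added, the exponent $2\alpha/d$ was reached by Shen, Jiao, Lin and Huang [10] and by Yang and Fan [14, Appendix A]. All these works design the masks, usually by factorizing a long sequence into short ones. For fully connected networks, Williams et al. [13] showed that random weights with chosen biases suffice when the width is large.

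We ask for which *given* sequences $\mathbf w$ the limit (1.3) can be achieved for all $f$. Let $S_j=\{k:w^{(j)}_k\ne0\}$. The **period** $g$ of $\mathbf w$ is the greatest common divisor of the positive integers that belong to $S_j-S_j$ for infinitely many $j$. We put $g=0$ if there are none.

**Definition 2.** *A **chain** is a sequence of $d$-element sets $I_j\subset\{1,\dots,d_j\}$, $j\ge0$. Let $T_j[I_j,I_{j-1}]$ be the submatrix with rows $I_j$ and columns $I_{j-1}$. The chain is*

- ***nonsingular** if all these submatrices are invertible;*
- ***matched** if the first is invertible and each later one has $d$ nonzero entries in distinct rows and distinct columns;*
- ***confined** if $g\ge1$ and, for all large $j$, the elements of $I_j$ are congruent to each other modulo $g$.*

**Theorem 1.** *Let $d,s\ge1$, let $\mathbf w$ be any sequence of filter masks, and let $\Omega\subset\mathbb R^d$ be compact with nonempty interior. For the DCNN (respectively, the DDCNN) the following are equivalent.*

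*(a) The network is universal: $\bigcup_{J,\mathbf b}\mathcal H_J^{\mathbf w,\mathbf b}$ is dense in $C(\Omega)$.*

*(b) There is a confined nonsingular (respectively, confined matched) chain.*

*(c) There are a single bias sequence $\mathbf b$ and $J_0\in\mathbb N$, with $b^{(j)}_{k,i}=b^{(j)}_k$ for $j\ge J_0$, such that $\mathcal H_J^{\mathbf w,\mathbf b}\subset\mathcal H_{J+1}^{\mathbf w,\mathbf b}$ on $\Omega$ for $J\ge J_0$ and (1.3) holds for every $f\in C(\Omega)$.*

*Moreover, (b) implies (c) for every compact $\Omega$.*

Call a mask **primitive** if the differences of the elements of its support generate $\mathbb Z$.

**Corollary 1.** *If no mask vanishes and $g=1$, then (c) holds for the DCNN. If $d\ge2$ and $w^{(j)}=w$ for all $j$, then the DCNN and the DDCNN are universal exactly when $w$ is primitive.*

So in the theorems of [19, 20], the constructed masks may be replaced by *any* nonzero masks of which infinitely many have two adjacent nonzero entries. Their sizes and signs do not matter, the restriction $2\le s\le d$ disappears, and the biases need not depend on $f$.

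Theorem 1 also separates the two architectures. Let $d=2$, $s=4$ and

$$w^{(1)}=(1,0,0,0,0),\qquad w^{(2)}=(1,1,0,1,1),\qquad w^{(j)}=(1,0,0,1,0)\quad(j\ge3).$$

Here $g=3$, and both kinds of chain must have $I_1=\{1,2\}$. Rows $1,\dots,6$ of the first two columns of $T_2$ are $(1,0),(1,1),(0,1),(1,0),(1,1),(0,1)$, and the other rows vanish. No two rows with congruent indices are independent, but $I_2=\{2,5\}$ satisfies the matching condition. By Lemma 1 below, the DDCNN is universal and the DCNN is not.

We turn to rates on $\Omega=[0,1]^d$. For $\alpha>0$ and $r=\lceil\alpha\rceil$, let $\mathcal B^\alpha$ consist of the functions whose partial derivatives of order at most $r-1$ are bounded by $1$, and whose derivatives of order $r-1$ are Hölder continuous with exponent $\alpha-r+1$ and constant $1$. For either architecture put

$$E_J(\alpha,\mathbf w)=\sup_{f\in\mathcal B^\alpha}\ \inf_{\mathbf b}\ \inf_{F\in\mathcal H_J^{\mathbf w,\mathbf b}}\|f-F\|_{C([0,1]^d)}.$$

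Borrowing a term from signed graphs [4], we call a mask $w$ **balanced** if there are $\varepsilon,\eta\in\{\pm1\}$ with $\varepsilon\eta^kw_k\ge0$ for all $k$. Thus its signs are constant or alternating.

**Theorem 2.** *Let $d\ge2$, $\alpha>0$ and $w^{(j)}=w$ for all $j$. The following hold for both the DCNN and the DDCNN, with constants $c,C>0$ independent of $J$.*

*(i) If $w$ is not primitive, the network is not universal.*

*(ii) If $w$ is primitive and balanced, the network is universal, but $E_J(\alpha,\mathbf w)\ge cJ^{-2\min\{\alpha,2\}}$.*

*(iii) If $w$ is primitive and not balanced, then*

$$cJ^{-3\alpha/d}\le E_J(\alpha,\mathbf w)\le CJ^{-3\alpha/d},\qquad J\in\mathbb N. \tag{1.4}$$

*The upper bound is attained by a DCNN in which only the biases depend on $f$. The lower bound in (1.4) holds for every prescribed sequence of masks, with $c$ depending only on $d,s,\alpha$.*

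The masks $(1,0,1)$, $(1,1,1)$ and $(1,1,-1)$ illustrate the three cases. The bound in (ii) excludes (1.4) when $\alpha>4d/3$. Hence the masks in (iii) are exactly those which attain (1.4) for all $\alpha$.

As a function of the depth, (1.4) is faster than the rates quoted above, and it needs neither downsampling nor any choice of masks. We use all of the order $J^2$ biases allowed by Definition 1, whereas [20] uses only $O(J)$ distinct ones. The biases are real numbers of unrestricted size and precision. We do not determine the exact rate in case (ii).

## 2 Novelty of Analysis

From [19] we take the observation that, on a compact set, a bias can make a ReLU either zero or affine. Biases are used as switches in [13] as well. We also follow [19] in passing from polynomials to ridge polynomials [7] and then to linear splines. The mask factorization of [19] is unavailable when the masks are prescribed, and three ideas replace it.

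1. The extreme nonzero entries of arbitrary masks can pull signals apart without loss of information. Separated signals can be copied and merged (Sections 3 and 4.1).

2. We cannot control the coefficient with which one signal is added to another, but we can make it avoid any finite set. This suffices, because the required ridge directions are described by the nonvanishing of a polynomial. The row operations involved are invertible, which gives nested spaces (Section 4.2).

3. A repeated mask performs exact additions after a change of scale. A primitive unbalanced mask also multiplies by one negative number. With these operations, $O(m)$ layers can store $m^3$ bits and retrieve a requested segment (Section 5).

The rate analysis also uses several known tools: bit extraction [3, 18], iterated tent maps [12], coding by differences [5], medians over shifted grids [8, 11], and lower bounds by counting sign patterns [2, 17]. To avoid a logarithmic loss in the last of these, we count cells through their vertices, as is customary for hyperplane arrangements, and use the bounded number of inputs of each unit.

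## 3 Initializing Layers

The elements of $S_j$ are called **taps**. When the biases of layer $j$ do not depend on $i$, we call $h_k^{(j)}=\sigma(\phi_k^{(j)}-b_k^{(j)})$ the neuron at position $k$. A **path** passes from position $k$ in layer $j-1$ to a position in $k+S_j$ in layer $j$.

Since $\Omega$ is compact, a large bias makes a neuron vanish on $\Omega$. We then say that it is **off**. A sufficiently negative bias makes it strictly positive and equal to $\phi_k^{(j)}$ plus a constant. We then say that it is **on**. In a DDCNN each summand of (1.1) can be switched separately. In all constructions, neurons that are not mentioned are off.

In this section and the next, no mask vanishes and $g\ge1$. Only finitely many differences of taps are possible, so there is $j_0\ge0$ with

$$S_j-S_j\subset g\mathbb Z\qquad\text{for all }j>j_0. \tag{3.1}$$

**Lemma 1.** *Every finite initial part of a chain that satisfies the nonsingularity (matching) conditions extends to a nonsingular (matched) chain. A chain of either kind is confined if and only if $I_{j_0}$ lies in one residue class modulo $g$.*

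*Proof.* The choice $I_j=I_{j-1}+\min S_j$ gives a triangular submatrix with nonzero diagonal. This proves the first statement. In either kind of chain there is a bijection $\pi:I_{j-1}\to I_j$ with $\pi(k)-k\in S_j$. For $j>j_0$, it shifts all residues modulo $g$ by the same amount. This proves the second. □

From now on we take $j_0\ge1$. We say that a layer $j\ge j_0$ **carries the list** $(u_1,\dots,u_m)$ of functions on $\Omega$ if

$$h^{(j)}_{p_k}=a_ku_k+\text{const},\qquad a_k\ne0,\quad k=1,\dots,m,$$

at positions $p_1<\dots<p_m$ which are congruent modulo $g$ and have gaps larger than $s$, and all its other neurons vanish.

**Lemma 2.** *Assume (b) of Theorem 1, and let $G\ge s$. The biases can be chosen so that some layer carries $d$ linearly independent linear forms, with gaps larger than $G$.*

*Proof.* For the DCNN, switch on the neurons in $I_j$ for $j\le j_0$. For the DDCNN, switch on only the summands given by the matchings, and then the neurons in $I_{j_0}$. In both cases the neurons at the positions $p_1<\dots<p_d$ of $I_{j_0}$ form an invertible affine image of $x$.

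Fix $k<d$. In the next layer $j$, switch on the positions $p_i+\min S_j$ for $i\le k$ and $p_i+\max S_j$ for $i>k$. A neuron of the first group receives input only from positions $p_l$ with $l\le i$. A neuron of the second group receives input only from positions $p_l$ with $l\ge i$. The transition matrix therefore consists of two triangular diagonal blocks with nonzero diagonals, and is invertible.

The positions remain congruent by (3.1). The $k$th gap grows by $\max S_j-\min S_j$, and the other gaps stay the same. Since $g\ge1$, this increment is positive infinitely often. Repeat until the $k$th gap exceeds $G$, and do so for each $k$. □

All later layers will be DCNN layers.

## 4 Deeper Layers for Constructing Nested Spaces

### 4.1 Operations on lists

**Lemma 3.** *Each of the following changes of a carried list can be made in finitely many layers, leaving the other entries unchanged.*

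1. ***Split:** replace $u_k$ by $u_k,u_k$.*
2. ***Merge:** replace $u_k,u_{k+1}$ by $au_k+a'u_{k+1}$ with some $a,a'\ne0$.*
3. ***Erase:** replace any chosen entries by $0$.*
4. ***Threshold:** for a given $t\in\mathbb R$, replace $u_k$ by one of the two functions $\sigma(\pm(u_k-t))$.*

*In the intermediate layers the nonzero neurons represent exactly the old entries, up to nonzero factors and additive constants. The positions used, and the factors by which neuron outputs are transmitted, depend only on the operation and on the starting layer and positions. They do not depend on which entries are erased.*

*Proof.* Move the entries to the left of those being changed by the taps $\min S_j$, and the entries to the right by $\max S_j$. They stay at distance greater than $s$ from each other and from all paths that start at the entries being changed. So they are only multiplied by nonzero factors, modulo constants, and do not affect the operation.

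To split, switch on the two paths from $p_k$ that use the smallest taps and the largest taps. As in Lemma 2, each neuron on them receives input only from its predecessor. Stop when their distance exceeds $s$.

To merge, write $p_{k+1}-p_k\in g\mathbb Z$ as a finite sum of integers, each of which belongs to $S_j-S_j$ infinitely often. Realize these differences in distinct later layers, and use equal taps in the other layers. This gives paths from $p_k$ and $p_{k+1}$ with a common endpoint. Among all such pairs of paths, choose one that ends in the earliest layer, and switch it on. Before the endpoint neither path feeds the other, by minimality. The endpoint thus receives both entries with nonzero factors.

For the last two operations, move all entries by $\min S_j$ for one layer. To erase, switch the chosen neurons off. To threshold, note that the new neuron has input $au_k+\text{const}$ with $a\ne0$, so a suitable bias gives the output $\sigma(a(u_k-t))$.

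In every case the positions remain congruent by (3.1). □

By splitting and erasing once, we put an entry $0$ at the beginning of the list. From then on we keep its neuron on and omit it from the notation. This neuron is a positive constant. A layer carrying $(u_1,\dots,u_m)$ therefore has the hypothesis space $\operatorname{span}\{1,u_1,\dots,u_m\}$. We call a continuation of the network **increasing** if the hypothesis space of each new layer contains that of the preceding layer.

### 4.2 Constructing ridge directions and splines

**Lemma 4.** *Let $u,v$ be adjacent entries, in either order, and let $Z\subset\mathbb R$ be finite. Some increasing continuation replaces $v$ by $v+cu$ with $c\notin Z$ and keeps the other entries.*

*Proof.* Let $n=|Z|$. Create $n$ additional copies of $u$ between $u$ and $v$. Erase those whose indices are outside a set $A\subset\{1,\dots,n\}$, and merge the $n$ entries into $v$ one after another. By Lemma 3, the result is a nonzero multiple of $v+(\sum_{i\in A}c_i)u$, where the $c_i$ are nonzero and independent of $A$.

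These subset sums take at least $n+1$ values. Indeed, start with all the negative $c_i$, remove them one at a time, and then add the positive ones one at a time. The sum increases strictly at each step. Hence some choice of $A$ gives a sum outside $Z$. The original entry $u$ is present throughout, so no layer changes the hypothesis space. □

**Lemma 5.** *Suppose a layer carries $u=(u_1,\dots,u_m)$ and its hypothesis space contains $x_1,\dots,x_d$. For every $\Gamma\in\mathbb N$, some increasing continuation ends with a carried list whose hypothesis space approximates each monomial in $x$ of degree at most $\Gamma$ within $1/\Gamma$.*

*Proof.* By polarization, the $\Gamma$th powers of linear forms span the homogeneous polynomials of degree $\Gamma$ on $\mathbb R^m$. Choose $M>m$ and an $M\times m$ matrix $\Xi$ whose rows $\xi_k$ satisfy

$$\{(\xi_k\cdot y)^\Gamma\}_{k=1}^M\ \text{ spans the homogeneous polynomials of degree }\Gamma\text{ in }y. \tag{4.1}$$

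Then $\Xi$ has rank $m$. By splitting entries, obtain a list $Au$ of length $M$, where $A$ also has rank $m$.

Since $M>m$, the group $SL_M(\mathbb R)$ acts transitively on the $M\times m$ matrices of rank $m$. It is generated by the matrices that add a multiple of one row to an adjacent row. Hence there are such row operations $R_1(c_1),\dots,R_n(c_n)$, with multipliers $c_i$, for which

$$R_n(c_n)\cdots R_1(c_1)A \tag{4.2}$$

equals $\Xi$ at some value of $(c_1,\dots,c_n)$. Condition (4.1) says that a matrix with entries polynomial in the $\xi_k$ has full rank. A suitable minor is thus a nonzero polynomial $P(c_1,\dots,c_n)$ such that the rows of (4.2) satisfy (4.1) whenever $P\ne0$.

Perform these row operations in order by Lemma 4. If $P$ is a nonzero polynomial after $c_1,\dots,c_{i-1}$ have been substituted, only finitely many values of $c_i$ make it identically zero. Avoid these values. We arrive at a list $v_k=\xi_k\cdot u$, with new rows $\xi_k$ that satisfy (4.1).

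Differentiation shows that (4.1) also holds in every lower degree. On $\Omega$, the vector $x$ is an affine function of $u$. So each monomial in $x$ of degree at most $\Gamma$ equals $\sum_kq_k(v_k)$ for some univariate polynomials $q_k$.

Approximate these finitely many polynomials within $1/(M\Gamma)$ on the ranges of the $v_k$ by linear splines. For each $k$ and each knot $t$, split off a copy of $v_k$ and threshold it at $t$. This continuation is increasing. Since $\sigma(t-v)=\sigma(v-t)-(v-t)$, the resulting space contains all the required splines of $v_k$, whichever signs occur. □

## 5 Deeper Layers for Computing with One Mask

In this section $\Omega=[0,1]^d$, and all layers have the same primitive unbalanced mask $w$, with support $S$. By shifting the positions in layer $j$ by $j\min S$, switching off surplus neurons and decreasing $s$, we may assume that $w_0w_s\ne0$. Then $\gcd S=1$. Implied constants may depend on $w$ and $d$.

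### 5.1 A path that reverses the sign

**Lemma 6.** *There are $\lambda>0$, even integers $0\le q\le n$ and taps $k_1,\dots,k_n$ such that*

$$k_1+\dots+k_n=qs,\qquad w_{k_1}\cdots w_{k_n}=-\lambda\,w_0^{n-q}w_s^q.$$

*Proof.* Choose $\rho\in\mathbb C$ with $\rho^s=w_s/w_0$, and put $\nu_k=w_k/(w_0\rho^k)$. For $n$ taps with sum $qs$,

$$\nu_{k_1}\cdots\nu_{k_n}=\frac{w_{k_1}\cdots w_{k_n}}{w_0^{n-q}w_s^q}$$

is real and nonzero. Suppose that it is always positive. Since $\gcd S=1$, some sequence of taps has sum $-1$ modulo $s$. Let $\zeta$ be the product of its numbers $\nu_k$.

A tap $k$ followed by $k$ copies of this sequence has sum divisible by $s$. Hence $(w_k/w_0)(\zeta/\rho)^k>0$. The number $\eta=(\zeta/\rho)/|\zeta/\rho|$ thus satisfies $\eta^k=\operatorname{sign}(w_k/w_0)$ for $k\in S$. As $\gcd S=1$, we get $\eta=\pm1$. So $w$ is balanced, a contradiction.

Some quotient is therefore negative. Appending a tap $0$ or $s$ does not change it, and lets us make $q$ and $n-q$ even. □

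### 5.2 Exact operations and small networks

Fix these numbers, and put $L=n+2$ and $\beta=(w_s/w_0)^L>0$. We now need to keep track of scale factors. A layer **stores** the list $(u_1,\dots,u_m)$ if, for some integer $p$ and some $\gamma>0$, its neuron at position $p+iLs$ equals $\gamma\beta^iu_i+\text{const}$ for $1\le i\le m$, and its other neurons vanish.

**Lemma 7.** *Some layer stores a list of linear forms of rank $d$. Each of the following operations on a stored list, called a **round**, takes at most $L$ layers.*

*(R1) Pass to $u_i'=\epsilon_iu_i+\epsilon_i'u_{i-1}$, $1\le i\le m+1$, with arbitrary $\epsilon_i,\epsilon_i'\in\{0,1\}$ and $u_0=u_{m+1}=0$. Zero entries at the ends may be dropped.*

*(R2) Replace each $u_i$ by one of $u_i+t_i$, $-\lambda u_i+t_i$, $\sigma(u_i)+t_i$, with arbitrary $t_i\in\mathbb R$. The choices are independent for different $i$, and do not affect the number of layers or the new $p$ and $\gamma$.*

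*(R3) Multiply the whole list by a positive number.*

*Proof.* Since $0\in S$ and $\gcd S=1$, there is $n_0$ such that every residue modulo $Ls$ is a sum of exactly $n_0$ taps. By Lemmas 1 and 2, some layer carries $d$ independent forms with gaps larger than $(n_0+1)s$. In $n_0$ further layers, move them along separate paths into one residue class modulo $Ls$. Rescaling the forms and filling the intermediate places with zeros gives the first assertion.

For (R1), start two paths of length $L$ at each entry, one using only the tap $0$ and the other only the tap $s$. All these neurons have congruent positions modulo $s$, so no other tap connects them. After $t$ layers the paths from entry $i$ are at $p+iLs$ and $p+(iL+t)s$. Thus no path feeds another until step $L$, when the first path from entry $i$ meets the second from entry $i-1$. The two entries arrive with equal factors, since

$$\gamma\beta^iw_0^L=\gamma\beta^{i-1}w_s^L.$$

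Switching off the interior of a path sets the corresponding $\epsilon_i$ or $\epsilon_i'$ to zero.

For (R2), move each entry either along the path of Lemma 6, or by $n-q$ taps $0$ and $q$ taps $s$. The paths stay at distance at least $(L-n)s>s$. Both choices have displacement $qs$. With the new factor $\gamma'=\gamma w_0^{n-q}w_s^q>0$, they deliver $-\lambda u_i$ and $u_i$ respectively. In the second case, a suitable last bias gives $\gamma'\beta^i\sigma(u_i)$ instead. The $t_i$ are absorbed in the additive constants.

Finally, (R3) only redefines $\gamma$. □

One round (R1) can duplicate an entry, insert a zero, delete an entry, or replace two neighbours by their sum. Keeping the length, it can also replace every $u_i$ simultaneously by $\epsilon_iu_i+\epsilon_i'u_{i-1}$, or every $u_i$ by $\epsilon_iu_i+\epsilon_i'u_{i+1}$.

By a **ReLU network of complexity $K$** we mean an acyclic network with at most $K$ inputs and units. Each unit applies $\sigma$ or the identity to an affine combination of inputs and earlier units, with coefficients bounded by $2^K$. Its Lipschitz constant in the maximum norm is at most $2^{O(K^2)}$.

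**Lemma 8.** *Let $\mathcal N$ have complexity $K$. There is a sequence of rounds, of length polynomial in $K$, which turns every stored input list $u$ bounded by $2^K$ into a list within $2^{-K}$ of $\mathcal N(u)$.*

*Proof.* Suppose first that a single entry could be multiplied by any real number. Then neighbours could be exchanged through

$$(u,v)\to(u,u+v)\to(-v,u+v)\to(-v,u)\to(v,u).$$

So $\mathcal N$ could be evaluated unit by unit in polynomially many steps, on lists of polynomial length, with multipliers bounded by $2^K$. All intermediate values, and the Lipschitz constants of all parts of this computation, are at most $2^{\operatorname{poly}(K)}$.

Replace each multiplication by a number $a$ as follows. For an integer $P$, choose $a'$ of the form $k$ or $-\lambda k$, with an integer $k\ge0$, such that $|a'-2^Pa|\le\max\{1,\lambda\}$. Multiply the entry by $a'$ and all other entries by $2^P$. By repeated doubling and addition, this takes $O(P+K)$ rounds per entry. Then apply (R3) with the factor $2^{-P}$.

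The other entries are unchanged, and the multiplier has error $O(2^{-P})$. The total error is at most $2^{\operatorname{poly}(K)-P}$, so a polynomial value of $P$ suffices. □

### 5.3 Storing $m^3$ bits in $O(m)$ layers

Define

$$\tau(y)=3y-\lambda\lceil6/\lambda\rceil\,\sigma(y-1/2).$$

This map is computed exactly in $O(1)$ rounds. It maps $Y_0=[0,1/3]$ onto $[0,1]$. Since $\tau(1/2)=3/2$ and $\tau(1)\le0$, it also maps an interval $Y_1\subset[1/2,1]$ onto $[0,1]$.

Taking successive preimages, we find for every bit string $e_0,\dots,e_{m-1}$ a **code** $\theta\in[0,1]$ whose iterates satisfy $\tau^t(\theta)\in Y_{e_t}$ for $0\le t<m$. The bits are recovered by

$$e_t=\sigma\big(6\tau^t(\theta)-2\big)-\sigma\big(6\tau^t(\theta)-3\big). \tag{5.1}$$

Put $M=2+\lambda^{-1}+\lambda^{-2}$.

**Lemma 9.** *Let $\theta_1,\dots,\theta_{m^2}$ be codes of strings of length $m$. In $O(m)$ rounds, three adjacent entries $(v,u,v')$ can be replaced by one entry $z$ with values in $[0,\lambda]$, leaving the others unchanged, so that the following holds. At every point of $\Omega$ where*

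$$|u-Mp|\le1,\qquad|v-Mq|\le1,\qquad|v'+Mq|\le1$$

*for some integers $1\le p\le m^2$ and $0\le q<m$, we have $z=\lambda(1-\tau^q(\theta_p))$. The codes affect only the choices within rounds (R2).*

*Proof.* Put $\theta_0=0$ and $\Delta_k=\theta_k-\theta_{k-1}\in[-1,1]$. For $D\ge0$, the function

$$u\mapsto\sigma\Big(D-\lambda\sigma\big(u-M(k-1)-1\big)\Big)-D$$

vanishes for $u\le M(k-1)+1$ and equals $-D$ for $u\ge M(k-1)+1+D/\lambda$. If $\Delta_k\le0$, take $D=-\Delta_k$. Otherwise take $D=\Delta_k/\lambda$ and multiply the function by $-\lambda$. In both cases, five rounds (R2) compute a function $\psi_k$ which vanishes for $u\le M(k-1)+1$ and equals $\Delta_k$ for $u\ge Mk-1$. Hence

$$\sum_{k=1}^{m^2}\psi_k(u)=\theta_p\qquad\text{if }|u-Mp|\le1. \tag{5.2}$$

To compute this sum, replace $u$ by $m$ consecutive triples $(u,0,0)$, and assign $m$ of the indices $k$ to each triple. In all triples simultaneously, copy the first entry to the second, apply the next assigned $\psi_k$ to the second, and add it to the third. Do this $m$ times. Then delete the first two entries of each triple and add up the third entries. In $O(m)$ rounds we have replaced $u$ by the sum $y$ in (5.2).

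Insert $a=0$ to obtain $(v,a,y,v')$. For $t=0,\dots,m-1$, perform

$$a\leftarrow\sigma\big(a+y-\lambda\sigma(v-Mt-1)\big),\qquad y\leftarrow\sigma\big(\tau(y)-\lambda\sigma(v'+M(t+1)-1)\big).$$

Each update uses only one entry and copies of its neighbours, so it takes $O(1)$ rounds.

Consider a point as in the statement, and note that $\lambda(M-2)\ge1$. For $t<q$, the subtracted term is at least $1$ in the first update and zero in the second. So $a$ stays zero and $y$ is replaced by $\tau(y)$. For $t\ge q$, the subtracted term is zero in the first update and at least $1$ in the second. Thus step $q$ gives $a=\tau^q(\theta_p)$ and $y=0$. Later steps change nothing, since $\tau(0)=0$.

Finally, keep only $z=\sigma(\lambda-\lambda a)$. As $a\ge0$ everywhere, $0\le z\le\lambda$ on $\Omega$. □

## 6 Approximation Scheme and Lower Bounds

### 6.1 Coding Hölder functions

**Lemma 10.** *For a repeated primitive unbalanced mask, the DCNN satisfies the upper bound in (1.4), with output coefficients independent of $f$.*

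*Proof.* Constants may now depend on $\alpha$ too. Let $f\in\mathcal B^\alpha$ and let $N$ be a large integer. Put $r=\lceil\alpha\rceil$, $Q=\lceil N^\alpha\rceil$ and $\ell=\lceil\log_2N\rceil$.

*Step 1: the table.* Divide $[0,1]^d$ into $N^d$ equal cubes, half-open except at the outer boundary. Each contains $r^d$ of the nodes $k/(rN)$, $k\in\{0,\dots,rN-1\}^d$. Put $y_k=\lfloor Qf(k/(rN))\rfloor$. On each cube, let $f_N$ be the polynomial of degree less than $r$ in each variable that interpolates $y_k/Q$ at these nodes.

Locally $f$ is within $O(N^{-\alpha})$ of a Taylor polynomial of degree $r-1$. Interpolation reproduces this polynomial, and differences of order $r$ annihilate it. Hence $\|f-f_N\|_\infty=O(N^{-\alpha})$, and the $r$th differences of the integers $y_k$ in the first coordinate are $O(1)$.

Group each row of cubes in the first coordinate direction into blocks of $\ell$ cubes, the last block possibly shorter. There are at most $2N^d/\ell$ blocks. The nodes of a block lie on $r^{d-1}$ lines. On each line, the $y_k$ are determined by $r$ initial values and at most $r\ell$ bounded differences. So each block is described by a word of $K=C_1\ell$ bits.

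Take $m=\lceil(4C_1N^d)^{1/3}\rceil$. For large $N$ we have $m\ge K$, and then $m^2\lfloor m/K\rfloor\ge m^3/(2K)\ge2N^d/\ell$. We can therefore write the words in order into $m^2$ strings of length $m$, with $\lfloor m/K\rfloor$ places for words in each string. A block has **address** $(p,q)$ if its word starts at bit $q$ of string $p$. Let $\theta_p$ be the code of string $p$.

*Step 2: two small networks.* Choose an integer $B=O(\log N)$ with $2^{-B\min\{\alpha,1\}}\le N^{-\alpha}$. For $\nu=0,\dots,2d$, put

$$\xi_i^\nu=2^Bx_i+\frac{\nu}{2d+1},\qquad x^\nu=2^{-B}\big(\lfloor\xi_i^\nu\rfloor\big)_{i=1}^d\in[0,1]^d.$$

Then $|f(x)-f_N(x^\nu)|=O(N^{-\alpha})$. Call $\nu$ **good** for $x$ if every $\xi_i^\nu$ is at distance at least $\delta=1/(4d+2)$ from $\mathbb Z$. Each coordinate excludes at most one $\nu$, so at least $d+1$ indices are good.

Call a ReLU network **small** if its complexity is polynomial in $\log N$. For good $\nu$, a small network finds the binary digits of $\lfloor\xi_i^\nu\rfloor$ exactly. Starting from $\xi=\xi_i^\nu$, for $t=B,\dots,0$ it computes the digit

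$$\sigma\big((\xi-2^t)/\delta\big)-\sigma\big((\xi-2^t)/\delta-1\big)$$

and subtracts $2^t$ times this digit from $\xi$. On bits, negation is $1-u$ and conjunction is $\sigma(u+v-1)$. Integer arithmetic has Boolean circuits of polynomial size, so $O(\log N)$ arithmetic operations on integers of $O(\log N)$ bits can be done by a small network. We obtain two small networks, both independent of $f$.

The first, $\mathcal E$, takes the initial list of Lemma 7. It outputs $x$ and one triple for each $\nu$. For good $\nu$ this triple is $(Mq_\nu,Mp_\nu,-Mq_\nu)$, where $(p_\nu,q_\nu)$ is the address of the block containing $x^\nu$.

The second, $\mathcal D$, takes $(x,z_0,\dots,z_{2d})$. For each $\nu$ it reads $K$ bits from $1-z_\nu/\lambda$ by (5.1), reconstructs the $y_k$, and evaluates the interpolant at $x^\nu$ within $1/Q$ by integer arithmetic. It outputs the median of the $2d+1$ results, using a fixed number of maxima and minima. If

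$$z_\nu=\lambda\big(1-\tau^{q_\nu}(\theta_{p_\nu})\big)\qquad\text{for all good }\nu, \tag{6.1}$$

then a majority of the results, and hence their median, is within $O(N^{-\alpha})$ of $f(x)$.

*Step 3: the convolutional network.* Let $\Lambda\ge1$ be a Lipschitz constant of $\mathcal D$ with $\log\Lambda$ polynomial in $\log N$. Realize $\mathcal E$ within $N^{-\alpha}/\Lambda\le1$ by Lemma 8. Apply Lemma 9 to each triple, which gives (6.1) exactly. Then realize $\mathcal D$ within $N^{-\alpha}$ by Lemma 8. The error in the stored copy of $x$ changes the value of $\mathcal D$ by at most $N^{-\alpha}$. After

$$O(m)+\operatorname{poly}(\log N)\le C_2N^{d/3}$$

layers, the network stores a list $(F,0)$ with $\|f-F\|_\infty=O(N^{-\alpha})$.

For large $J$, take the largest $N$ with $C_2N^{d/3}<J$, and move both entries by the tap $0$ up to layer $J$. By Lemmas 7 and 9, their positions and scale factors do not depend on $f$. Since $F$ is bounded uniformly in $f$, the last two outputs can be made $aF+A$ and $A$, with $a\ne0$ and $A$ independent of $f$. The output coefficients $1/a$ and $-1/a$ give $F$. For bounded $J$, use the zero function and enlarge $C$. □

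### 6.2 Counting activation patterns

Let $V$ be a finite set of gates with levels $t(v)\in\{0,\dots,J\}$. Each gate has a set $P(v)$ of at most $\kappa$ parents, all of level $t(v)-1$, where $\kappa\ge1$. For fixed real numbers $a_{uv}$ and affine functions $A_v$ on $\mathbb R^W$, define

$$z_v(b)=A_v(b)+\sum_{u\in P(v)}a_{uv}\,\sigma(z_u(b)).$$

The **pattern** of $b$ is the vector $(\mathbf 1_{z_v(b)>0})_{v\in V}$.

**Lemma 11.** *There are at most $(2|V|+4W)^W(4e^3\kappa)^{WJ}$ patterns.*

*Proof.* Choose one point for each pattern, and a cube $(-R,R)^W$ containing these points. Subtract $\epsilon^{J+1-t(v)}$ from each $A_v$. For small $\epsilon>0$, the chosen points keep their patterns and no $z_v$ vanishes at them. Add to $V$ the $2W$ gates $R\pm b_i$ of level $0$.

For $\omega\in\{0,1\}^V$, let $z_v^\omega$ be the affine function obtained by recursively replacing each $\sigma(z_u)$ with $\omega_uz_u$. Its gradient does not depend on the constant terms of the $A_u$. The constant terms of the $z_v^\omega$ are an invertible triangular transform of those of the $A_v$. After a further small generic perturbation of these terms, we may thus assume:

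($*$) For each $\omega$, any family of the $z_v^\omega$ with a common zero has linearly independent gradients.

In particular, at most $W$ gates vanish at any point. We consider only points in the box where the added gates are nonnegative. For $|X|=W$, let $N(X)$ be the number of common zeros in this box of the gates in $X$.

Let $U\subset V$ contain the added gates and the parents of all its members, and let $Y\subset U$. We claim that the number of patterns on $U$, at points where exactly the gates $Y$ of $U$ vanish, is at most

$$2^W\sum_{Y\subset X'\subset U,\ |X'|=W}N(X'). \tag{6.2}$$

For such a pattern $\omega$, impose $z_v^\omega=0$ on $Y$ and the weak inequalities prescribed by $\omega$ on $U\setminus Y$. This defines a nonempty bounded polytope. On it $z_v=z_v^\omega$ for $v\in U$, by induction on the level. At a vertex, exactly $W$ gates of $U$ vanish, by ($*$). They form a set $X'\supset Y$. The pattern is determined by $X'$, the vertex, and the values of $\omega$ on $X'$. This proves (6.2).

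Put $\mu(X)=\prod_{v\in X}(2\kappa)^{t(v)}$. We show by induction on $t$ that

$$N(X)\le(2e^3)^{Wt}\mu(X)\qquad\text{if all gates in }X\text{ have level at most }t. \tag{6.3}$$

For $t=0$ this follows from ($*$). For $t\ge1$, let $Y$ consist of the gates in $X$ of level below $t$. Let $U$ consist of $Y$, all proper ancestors of gates in $X$, and the added gates. All levels in $U$ are below $t$.

At a common zero of $X$, exactly the gates $Y$ of $U$ vanish. The pattern on $U$ determines this zero, by ($*$). So $N(X)$ is bounded by (6.2). For each $X'$ in that sum, $X'\setminus Y$ has as many elements as $X\setminus Y$, and hence

$$\sum_{X'}\frac{\mu(X')}{\mu(X)}=\sum_{X'}\prod_{v\in X'\setminus Y}(2\kappa)^{t(v)-t}\le\exp\Big(\sum_{v\in U\setminus Y}(2\kappa)^{t(v)-t}\Big).$$

A gate has at most $\kappa^k$ ancestors $k$ levels below it. The exponent is therefore at most $W\sum_{k\ge1}2^{-k}+2W=3W$. Together with the induction hypothesis, this gives (6.3).

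Thus $N(X)\le(4e^3\kappa)^{WJ}$ for every $X$. Now apply (6.2) with $Y=\emptyset$ and $U$ the set of all gates. □

### 6.3 Proofs of the main results

*Proof of Theorem 1.* Assume (b), with $\Omega$ any compact set. Then no mask vanishes and $g\ge1$. Apply Lemma 2, add the constant neuron, and apply Lemma 5 successively with $\Gamma=1,2,\dots$. This defines one infinite bias sequence. Its hypothesis spaces are nested from some layer on, and the closure of their union contains all polynomials. So (c) holds. Clearly (c) implies (a).

Now assume that (b) fails, and fix a cube $\Omega_0\subset\Omega$. We show that (a) fails.

Suppose first that some mask vanishes or that $g=0$. If a mask vanishes, all networks beyond some depth are constant. If $g=0$, all masks after some layer $j_1$ have at most one tap. The later layers then apply to each $\phi_k^{(j_1)}$ a single composition of univariate affine maps and ReLUs. Such a composition is an affine function of the nearest-point projection onto an interval, so it has at most two breakpoints.

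In both cases, the number of affine pieces of a network function on a segment is bounded independently of $J$ and $\mathbf b$. An affine function differs from $t^2$ by at least $h^2/8$ somewhere on any interval of length $h$. Hence $x_1^2$ cannot be approximated on $\Omega_0$.

Suppose next that no mask vanishes and $g\ge1$. By Lemma 1, the failure of (b) forces $g\ge2$. The activation patterns of the first $\min\{J,j_0\}$ layers divide $\Omega_0$ into a bounded number of convex sets. One of them has volume bounded below. It therefore contains a closed ball $\mathbb B$ of some radius $\rho>0$ independent of $J$ and $\mathbf b$.

Let $J\ge j_0$. On $\mathbb B$, the linear part of $\phi^{(j_0)}$ is $T_{j_0}'\cdots T_2'T_1$. Here $T_j'$ is obtained from $T_j$ by setting some columns (DCNN) or some entries (DDCNN) to zero. Let $A_r$, $1\le r\le g$, consist of the rows of this product with indices congruent to $r$ modulo $g$.

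If some $A_r$ had rank $d$, the Cauchy–Binet formula would give sets $I_1,\dots,I_{j_0}$, the last in one residue class, for which all the corresponding minors of $T_1,T_2',\dots,T_{j_0}'$ are nonzero. For the DCNN, a nonzero minor of $T_j'$ is a minor of $T_j$. For the DDCNN, it provides a matching of nonzero entries. Lemma 1 would then give (b). Hence each $A_r$ annihilates a unit vector $v_r$. Only finitely many matrices $A_r$ can occur, so the $v_r$ can be taken from a finite set $\mathcal V$ depending only on the masks.

By (3.1), each $\phi_i^{(J)}$ depends only on the components of $\phi^{(j_0)}$ in one residue class. So every $F\in\mathcal H_J^{\mathbf w,\mathbf b}$ has the form $\sum_{r=1}^gF_r(A_rx)$ on $\mathbb B$. Let $x_0$ be the centre of $\mathbb B$, and write $\Delta_vF=F(\cdot+v)-F$. Then

$$\Delta_{\rho v_1/g}\cdots\Delta_{\rho v_g/g}F(x_0)=0. \tag{6.4}$$

If $J<j_0$, then $F$ is affine on $\mathbb B$, and (6.4) holds for any $v_r\in\mathcal V$ because $g\ge2$.

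Take $f(x)=e^{a\cdot x}$ with $a\cdot v\ne0$ for all $v\in\mathcal V$. For this function the difference in (6.4) is $e^{a\cdot x_0}\prod_r(e^{\rho a\cdot v_r/g}-1)$. Its modulus is at least some $c>0$ independent of $J$ and $\mathbf b$. Therefore $\|f-F\|_{C(\Omega)}\ge2^{-g}c$, and (a) fails. □

*Proof of Corollary 1.* If no mask vanishes and $g=1$, Lemma 1 gives a confined nonsingular chain. For a repeated mask, $g=1$ means that the mask is primitive. If $g=0$, no chain is confined. If $g\ge2$, apply Lemma 1 with $j_0=0$: for $d\ge2$, the set $I_0=\{1,\dots,d\}$ does not lie in one residue class. Theorem 1 now gives both assertions. □

*Proof of Theorem 2.* Corollary 1 gives (i) and the universality in (ii). Lemma 10 gives the upper bound in (iii). Since every DCNN is a DDCNN, it suffices to prove the lower bounds for the DDCNN. Let $W\asymp J^2$ be the number of its biases $b^{(j)}_{k,i}$ with $0\le i-k\le s$, together with the $b_k^{(J)}$. This is also the number of its ReLUs.

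For (ii) we use monotonicity, which is known to limit networks with nonnegative weights (see [9]). Suppose $\varepsilon\eta^kw_k\ge0$ for all $k$. Then $\varepsilon^j\eta^{i-1}\phi_i^{(j)}$ is nondecreasing in $x_1$. This is clear for $j=1$, and follows by induction from

$$\varepsilon^j\eta^{i-1}\phi_i^{(j)}=\sum_k\big(\varepsilon\eta^{i-k}w_{i-k}\big)\,\varepsilon^{j-1}\eta^{k-1}\sigma\big(\phi_k^{(j-1)}-b_{k,i}^{(j-1)}\big).$$

So each ReLU changes its state at most once along the first coordinate axis. Every network function is thus affine on a subinterval of length at least $1/(W+1)$. A fixed multiple of $x_1^2$ gives the lower bound $cW^{-2}$. The function $cW^{-\alpha}\cos(4\pi(W+1)x_1)$ belongs to $\mathcal B^\alpha$ for small $c$, and has three consecutive extrema on that subinterval. It gives the lower bound $cW^{-\alpha}$. This proves (ii).

Finally, let $\mathbf w$ be any prescribed sequence. Take the $m=N^d\ge2W$ centres of a partition of $[0,1]^d$ into equal cubes. As functions of the biases, the arguments of the ReLUs at these points form $mW$ gates as in Lemma 11, with $\kappa=s+1$. For each pattern, the $m$ network outputs are polynomials of degree at most $2$ in the biases and output coefficients. These are at most $2W$ variables.

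We use the following form of Warren's bound [1, Theorem 8.3]: $m$ polynomials of degree at most $D$ in $k\le m$ variables have at most $2(2emD/k)^k$ positivity patterns. The outputs therefore have at most

$$2(2em/W)^{2W}\,\big(2(m+2)W\big)^W\,\big(4e^3(s+1)\big)^{WJ}\le\exp\big(C_3J^2(J+\log m)\big)$$

positivity patterns, where $C_3$ depends only on $d$ and $s$. For $N=\lceil C_4J^{3/d}\rceil$ with $C_4=C_4(d,s)$ large, this is less than $2^m$. So some choice of signs at the centres is missed.

A sum of scaled smooth bumps with disjoint supports gives $f\in\mathcal B^\alpha$ with values $\pm cN^{-\alpha}$ of exactly these signs. Every network function is at distance at least $cN^{-\alpha}$ from $f$. This proves the lower bound in (1.4). □

**Remark.** A DDCNN with free masks is a ReLU network with $O(J^2)$ weights and $O(J)$ layers. ReLU networks with $W$ weights and $L$ layers have VC dimension $O(WL\log W)$ [2], which here is $O(J^3\log J)$. The same bump functions then give the lower bound $c(J^3\log J)^{-\alpha/d}$ for $J\ge2$, even when the masks may depend on $f$. Thus choosing all the masks freely can improve on the fixed mask $(1,1,-1)$ by at most a factor of order $(\log J)^{\alpha/d}$.
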